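# Sharp conditions on the projection order for the supporting hyperplane acceleration of alternating projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang accelerated the method of alternating projections onto $k$ subspaces by projecting onto an intersection of stored supporting hyperplanes, which may be selected freely. His convergence theorems require bounded waiting times between visits to each subspace. We show that a projection order guarantees convergence in finite dimensions, for all subspaces, starting points and selections, if and only if it is quasi-cyclic. For $k\ge3$, one explicit family of $k$ subspaces of $\mathbb R^{k+1}$ admits a divergent run for every other order. Under Pang's condition (B) in Hilbert space, and for $k\ge4$, a nondecreasing bound $p(i)$ on the waiting times guarantees strong convergence if and only if $\sum p(i)^{-2}=\infty$. Otherwise even weak convergence can fail. Our counterexamples use hyperplanes of unbounded age.

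## 1. Introduction

Let $M_1,\dots,M_k$ be closed linear subspaces of a real Hilbert space $X$, with intersection $M$. An *order* is a sequence of *labels* $l_0,l_1,\ldots\in\{1,\dots,k\}$ in which every label occurs infinitely often. For ordinary projections, the order matters little.

**Theorem 1.1.** (Práger [Pr60], Amemiya and Ando [AA65]) *For every order and every $x_0$, the iterates $x_{i+1}=P_{M_{l_i}}x_i$ converge weakly to $P_Mx_0$. In particular, they converge when $\dim X<\infty$.*

In infinite dimensions the convergence is strong if the waiting times between visits are bounded [Sa95], but not for all orders [Pas12, KM14]. See [Ko19, EM26] for more recent work.

Each projection also reveals a hyperplane containing $M$. Pang [Pan15] proposed to store these hyperplanes, and to project at every iteration onto the intersection of some of them. His three convergence theorems all assume bounded waiting times, which is his condition (A). Example 3.14 of [Pan15] indicates why the hypotheses might be hard to remove. However, it uses arbitrary hyperplanes through the origin instead of hyperplanes generated by the algorithm, and it does not produce a divergent run.

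A classical relaxation of (A) is the quasi-cyclic order of Tseng and Bertsekas [TB87, Ts90]. In view of Theorem 1.1, one might expect even this condition to be superfluous for subspaces of $\mathbb R^n$. We show that it is exactly what the accelerated method needs.

### 1.1. Contributions of this paper

Our main result is Theorem 4.4. For $k\ge3$, we give $k$ subspaces of $\mathbb R^{k+1}$ for which *every* order that is not quasi-cyclic has a divergent run, using at most $k+1$ hyperplanes per iteration. For $k=3$ these are three planes in $\mathbb R^4$. The subspaces do not depend on the order, and no smaller dimension serves for all such orders (Remark 4.6). Together with Theorem 3.1, this determines the orders that guarantee convergence in finite dimensions.

In Theorem 5.3 we impose Pang's condition (B) on the selected hyperplanes, and find the exact growth of the waiting times that it tolerates when $k\ge4$. For example, waiting times of at most $\sqrt i\,(\log i)^\beta$ guarantee strong convergence if $\beta\le1/2$. They do not guarantee weak convergence if $\beta>1/2$.

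The sufficiency proof in Section 3 is the Cauchy–Schwarz argument of [TB87, Ts90]; the contribution here is necessity. The idea of turning a vector by many small projections while losing little norm appears in [Hu04, Pas12] and [Pan15, Example 3.14]. The new difficulty is that the algorithm must generate these projections itself. In Section 4 it must do so from fixed finite-dimensional data, in a prescribed order.

### 1.2. Notation

We write $P_S$ for the orthogonal projection onto $S$, and $d(x,S)$ for the distance to $S$. Intervals of iterations consist of nonnegative integers, and $|I|$ is the number of elements of $I$.

## 2. The algorithm and projection orders

We recall Algorithm 2.1 of [Pan15], with iterations and hyperplanes both indexed from $0$.

**Algorithm 2.1.** (Accelerated projections) Start from $x_0\in X$. For $i=0,1,\dots$:

**Step 1:** Set $\tilde x_i=P_{M_{l_i}}x_i$ and $a_i=x_i-\tilde x_i$. Store $H_i=a_i^\perp$.

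**Step 2:** Select $J_i\subset\{0,\dots,i\}$ with $i\in J_i$. Set $\tilde H_i=\bigcap_{j\in J_i}H_j$ and $x_{i+1}=P_{\tilde H_i}\tilde x_i$.

A *run* is a sequence $\{x_i\}$ obtained in this way. An iteration with $J_i=\{i\}$ is *plain*, and gives $x_{i+1}=\tilde x_i$. Since $a_i\perp\tilde H_i$, we always have $x_{i+1}=P_{\tilde H_i}x_i$. Thus $\delta_i:=\|x_i-x_{i+1}\|$ satisfies
$$\delta_i^2=\|x_i\|^2-\|x_{i+1}\|^2,\qquad d(x_i,M_{l_i})=d(x_i,H_i)\le\delta_i.\tag{2.1}$$

Call an interval of iterations *complete* if every label occurs in it. Pang's conditions are as follows.

- **(A)** There is a $p$ such that every interval of length $p$ is complete.
- **(B)** $x_0-x_i\in\operatorname{span}\{a_j:j\in J_i\}$ for all $i$.
- **(B′)** There is a $K$ such that, for all $i$, the vectors $x_i-\tilde x_i$ and $\tilde x_i-x_{i+1}$ split into components in $M_1^\perp,\dots,M_k^\perp$ whose squared norms total at most $K(\|x_i-\tilde x_i\|^2+\|\tilde x_i-x_{i+1}\|^2)$.

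By [Pan15, Theorems 3.11 and 3.12], condition (A) together with (B) or (B′) gives strong convergence to $P_Mx_0$. In finite dimensions (B′) always holds, since the sum map $\bigoplus_l M_l^\perp\to M^\perp$ has a bounded right inverse.

**Definition 2.2.** (Quasi-cyclic order) An order is *quasi-cyclic* if there are pairwise disjoint finite complete intervals $I_1,I_2,\dots$ with $\sum_m1/|I_m|=\infty$.

One usually asks the intervals to be consecutive. This is equivalent: keep every second interval, choosing the parity with divergent sum, and add the gaps between them.

**Remark 2.3.** (Examples) For $k=2$, every order is quasi-cyclic. For $k\ge3$, the order whose $m$th sweep repeats each label in turn $\lceil m^\alpha\rceil$ times is quasi-cyclic exactly when $\alpha\le1$.

Suppose $[i,i+p(i))$ is complete for all large $i$, where $p$ is a nondecreasing positive integer sequence with $\sum p(i)^{-2}=\infty$. Then the order is quasi-cyclic. Indeed, if $t_{m+1}=t_m+p(t_m)$, then $1/p(t_m)\ge\sum_{t_m\le i<t_{m+1}}p(i)^{-2}$.

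## 3. Strong convergence results

Subtracting $P_Mx_0$ from a run changes no $a_i$. In the proofs of this section we therefore assume $x_0\in M^\perp$, so that all $x_i\in M^\perp$.

**Theorem 3.1.** (Convergence for quasi-cyclic orders) *Let the order be quasi-cyclic. If $\dim X<\infty$ or (B) holds, then $x_i\to P_Mx_0$ strongly.*

*Proof.* Let $s_m=\min I_m$ and $D_m=\max_ld(x_{s_m},M_l)$. By (2.1), $D_m\le\sum_{i\in I_m}\delta_i$. Hence
$$\sum_m\frac{D_m^2}{|I_m|}\le\sum_i\delta_i^2\le\|x_0\|^2,$$
and $\liminf D_m=0$. So a subsequence of the run converges weakly to a point of $M\cap M^\perp=\{0\}$.

In finite dimensions this subsequence converges strongly. Under (B) it does too, because $x_{i+1}=P_{\tilde H_i}x_0$ gives $\|x_{i+1}\|^2=\langle x_{i+1},x_0\rangle$. As $\|x_i\|$ is nonincreasing, $x_i\to0$. ∎

The experiments in [Pan15] use only the most recent hyperplanes. That selection is safe in finite dimensions.

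**Proposition 3.2.** (Hyperplanes of bounded age) *If $\dim X<\infty$ and $J_i\subset[i-q,i]$ for a fixed $q$, then $x_i\to P_Mx_0$ for every order.*

*Proof.* Suppose $z\ne0$ is a cluster point. Then $z\notin M$. Let $r$ be the least positive value of $d(z,M_l)$. Choose $i\ge q$ with $\|x_i-z\|<r/2$ and $\delta_j<r/(2q+2)$ for all $j\ge i-q$.

By (2.1), $d(z,M_{l_j})<r$ for $j\in[i-q,i]$, so $z\in M_{l_j}$ for these $j$. Thus $z\in\tilde H_i$, and $\|x_{i+1}-z\|<r/2$. By induction $z\in M_{l_j}$ for all $j\ge i$, contradicting $z\notin M$. ∎

## 4. Divergence in finite dimensions

Let $k\ge3$. In $X=\mathbb R^{k+1}$, take unit vectors $e_0,\dots,e_k$ such that $e_0$ is orthogonal to the others and $\langle e_l,e_j\rangle=1/2$ for distinct $l,j\ge1$. Write $x^j=\langle x,e_j\rangle$, and set
$$M_l=\{x:x^0=x^l=0\},\qquad l=1,\dots,k.\tag{4.1}$$
Then $M=\{0\}$. Let $f_1,\dots,f_k$ be the basis of $e_0^\perp$ dual to $e_1,\dots,e_k$, so that $x=x^0e_0+\sum_l x^lf_l$. Inverting the Gram matrix gives
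$$\|f_l\|^2=\frac{2k}{k+1},\qquad\langle f_l,f_j\rangle=-\omega\|f_l\|^2\quad(l\ne j),\qquad\omega:=\frac1k.$$

The hyperplane $H_l(s)=\{x:x^l=sx^0\}$ contains $M_l$. If it has been stored, we say that the *slope $s$ is stored for $l$*. An iteration with label $l$ at the point $x$ has $a_i=x^0e_0+x^le_l$. Consequently:

- if $x^l\neq0$, it stores the slope $-x^0/x^l$ for $l$;
- if $x^0=0$, its hyperplane contains $H_l(0)$.

Our run will travel among the lines $\mathbb Rf_l$, storing the slopes that make later journeys cheaper. All selections in this section have $|J_i|\le k+1$. We first find time for the journeys.

**Lemma 4.1.** (Rounds) *Suppose the order is not quasi-cyclic. Then there are times $\tau_m$, positive integers $T_m$ and labels $c_m$, for $m\ge0$, such that $\sum1/T_m<\infty$ and*

1. *$\tau_m<\tau_{m+1}-T_{m+1}$;*
2. *$c_m$ does not occur in $[\tau_m-T_m,\tau_{m+1})$, and $l_{\tau_{m+1}}=c_m$.*

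*Proof.* Let $\rho(t)$ be the least integer $r$ such that $[t-r,t+r]$ is complete. The function $\rho$ is 1-Lipschitz. It tends to infinity, since otherwise there would be infinitely many disjoint complete intervals of bounded length.

Choose $t_0$ with $\rho\ge4$ from $t_0$ on. Put $\rho_n=\rho(t_n)$, $t_{n+1}=t_n+\lfloor\rho_n/4\rfloor$ and $B_n=[t_n,t_{n+1})$. Then $\rho_n/8\le|B_n|\le\rho_n/4$ and $\rho_{n+1}\le5\rho_n/4$. So $t_{n+3}-t_n\le61\rho_n/64$, and $B_n\cup B_{n+1}\cup B_{n+2}$ is not complete.

Inspect the complete intervals $I_n=[t_n-\rho_n,t_n+\rho_n]$ in order of increasing $\rho_n$, keeping each one that is disjoint from those already kept. Every $I_n$ meets a kept $I_m$ with $\rho_m\le\rho_n$. Fix such an $m$ and $j\ge0$. If $I_n$ meets $I_m$ and $2^j\rho_m\le\rho_n<2^{j+1}\rho_m$, then $|t_n-t_m|<2^{j+2}\rho_m$. These $t_n$ are at least $2^{j-3}\rho_m$ apart, so there are at most 65 of them. Hence
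$$\sum_n\frac1{\rho_n}\le130\sum_{m\text{ kept}}\frac1{\rho_m}\le390\sum_{m\text{ kept}}\frac1{|I_m|}<\infty,$$
and $\sum1/|B_n|<\infty$.

Put $\tau_0=t_1$. Given $\tau_m\in B_n$, choose $c_m$ missing from $B_{n-1}\cup B_n\cup B_{n+1}$, and put $T_m=|B_{n-1}|$. Let $\tau_{m+1}$ be the next occurrence of $c_m$. It lies in some $B_{n'}$ with $n'\ge n+2$, and all the assertions follow. ∎

For $m\ge1$, we call $[\tau_m-T_m,\tau_m]$ *round $m$*. Its *old* label is $l=c_{m-1}$, and its *new* label is $c=c_m\ne l$. The round consists of $T_m$ iterations with labels outside $\{c,l\}$, followed by one with label $l$. During the round we shall move from $\mathbb Rf_l$ to $\mathbb Rf_c$. Plain iterations then keep the iterate fixed until the next round.

**Lemma 4.2.** (Starting the run) *For every order there are $x_0$ and $i_0\geq1$ with the following property. For any $i\ge i_0$ and any label $j\ne l_{i-1}$, the first $i$ iterations can be performed so that $x_i$ is a nonzero multiple of $f_j$, and the slope $0$ and a positive slope are stored for every label.*

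*Proof.* **Step 1: Zero slopes.** Put $c=l_0$ and $x_0=y+e_c-e_0$, with $y\in M_c$. Iteration $0$ stores the slope $1$ for $c$, and gives $x_1=y$. Use plain iterations until every label has occurred at some $i\ge1$ with $l_i\ne l_{i-1}$.

Each $P_{M_l}$ maps each $M_j$ bijectively onto $M_l$, because $M_j\cap M_l^\perp=\{0\}$. So whenever $l_i\ne l_{i-1}$, the coordinate $x_i^{l_i}$ is a nonzero linear functional of $y$. Choose $y$ outside the finitely many kernels. Then every $H_l(0)$ is stored.

**Step 2: Waiting.** Suppose $x_i\ne0$ lies in one of the subspaces (4.1). For $j\ne l_i$, selecting all $H_l(0)$ with $l\ne j$ projects $x_i$ onto $\mathbb Rf_j$. The result is nonzero for some such $j$, as $x_i\notin M_{l_i}^\perp$. If $x_i$ is already a multiple of some $f_{j'}$, the result is nonzero for every such $j$. Thus we can wait as long as we wish, and then arrange that $x_i$ is a nonzero multiple of any $f_j$ with $j\ne l_{i-1}$.

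**Step 3: Nonzero slopes.** Fix $l\ne c$, and let $E=\bigcap_{j\ne c,l}H_j(0)$. There are arbitrarily late $i<i'$ with $l_i\notin\{c,l\}$, $l_{i'}=l$, and only the label $c$ in between. Arrange that $x_i=f_j$, up to scaling, for some $j\ne l$. At iteration $i$, project onto $E\cap H_c(1)$. At each iteration strictly between $i$ and $i'$, project onto the intersection of $E$ with the newest hyperplane.

The plane $E\cap H_c(s)$ has the orthogonal basis $f_l$, $u_s=e_0+s(f_c+\omega f_l)$. Put $b=\|f_c+\omega f_l\|^2=2(k-1)/k$. Then $x_{i+1}=-\omega f_l+\lambda u_1$, where
$$\lambda=\frac b{1+b}\ \text{ if }j=c,\qquad\lambda=-\frac{b}{(k-1)(1+b)}\ \text{ otherwise}.$$
Each iteration with label $c$ exchanges $u_1$ and $u_{-1}$, and multiplies $\lambda$ by $(1-b)/(1+b)\neq0$. So $x_{i'}=-\omega f_l+\lambda u_{\pm1}$ with $0<|\lambda|<1$. Its coordinates $x^0=\lambda$ and $x^l=\omega(\pm\lambda-1)$ are nonzero, so a plain iteration stores a nonzero slope for $l$.

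The next iterate is nonzero. Indeed, vectors of $M_l^\perp$ satisfy $x^{j'}=x^l/2$ for all labels $j'\ne l$, and $x_{i'}\in E$ does not. We can therefore return to Step 2.

**Step 4: Positive slopes.** Suppose the slope $s$ found for $l$ is negative. Wait for an $i$ with $l_i\ne l=l_{i+1}$, and project onto $H_l(s)\cap\bigcap_{j\ne l}H_j(0)=\mathbb R(e_0+sf_l)$. The result is nonzero, since no $f_j$ is orthogonal to $f_l$. A plain iteration now stores $-1/s>0$, and leaves a nonzero iterate as in Step 3. Return to Step 2. ∎

Now fix a round with old label $l$ and new label $c$. Let
$$E=\bigcap_{j\ne c,l}H_j(0)=\operatorname{span}\{e_0,f_c,f_l\},\qquad\Pi=\operatorname{span}\{f_c,f_l\}.$$
Let $x\in\Pi$, and let $W$ be an intersection of one or two stored hyperplanes. Two iterations with labels outside $\{c,l\}$ can perform the *double step*
$$x\mapsto P_{E\cap W}x\mapsto P_\Pi P_{E\cap W}x.$$
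Indeed, the first has $a_i=0$. In the second, $a_i$ is the component of the iterate along $e_0$, and we select $E\cap H_i$. Plain iterations with these labels leave points of $\Pi$ fixed.

The *cost* of an iteration is $\delta_i^2/\|x_i\|^2$. For $x\in\Pi$ with $x^c\ne0$, its *ratio* is $r=x^l/x^c$. Put
$$\gamma=\frac k{2(k-1)},\qquad g=\frac1{2(k-1)},$$
so that $\gamma-g=1/2$ and $0<g\le1/4$.

**Lemma 4.3.** (Three operations) *Let $0\ne x\in\Pi$. The following operations are available with stored slopes. They produce only nonzero iterates, and $C$ depends only on $k$.*

1. *(Turn) Let $v=sf_l+s'f_c\ne0$ make an angle $\vartheta\ne\pi/2$ with $x$. The double step with $W=H_l(s)\cap H_c(s')$ ends on $\mathbb Rv$, at cost at most $\sin^2\vartheta+2\|v\|^{-2}$.*
2. *(Damp) Let $0<r\le1$ and $d>0$. The double step with $W=H_l(d)$ gives a ratio $r'$ with*
$$1+\tfrac12d^{-2}\le r/r'\le1+d^{-2},$$
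*at cost at most $C(r^2-r'^2)$.*
3. *(Record) Let $s>0$ and $0\le r<g/(\gamma+s^2)$. Using $H_c(s)$, the last two iterations of the round can end on $\mathbb Rf_c$ and store for $l$ the slope $\sigma$ given by*
$$\frac1\sigma=\frac{g-r(\gamma+s^2)}s.\tag{4.2}$$
*If $s\ge1$, the cost is at most $Cs^{-2}$.*

*Proof.* (1) Here $E\cap W=\mathbb R(e_0+v)$. The two costs are $1-\cos^2\vartheta\,\|v\|^2/(1+\|v\|^2)$ and $1/(1+\|v\|^2)$.

(2) The vectors $P_\Pi e_c,P_\Pi e_l$ are dual to $f_c,f_l$ in $\Pi$. So they have squared norm $\gamma$ and inner product $g$. The projection onto $E\cap H_l(d)$ is $x-\lambda(P_\Pi e_l-de_0)$, with $\lambda=x^l/(\gamma+d^2)$. This gives $r/r'=1+(\gamma-gr)/d^2$, and the stated bounds follow.

Both steps have squared length at most $(x^l)^2/(\gamma+d^2)$, and all three points have norm at least $(1-\omega)|x^c|$. Thus the cost is at most $Cr^2/(\gamma+d^2)$. Finally, $r^2-r'^2\ge r(r-r')\ge r^2/(1+2d^2)$.

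(3) First project onto $E\cap H_c(s)$. With $\lambda=x^c/(\gamma+s^2)$, the result $z$ has
$$z^0=\lambda s,\qquad z^c=\lambda s^2,\qquad z^l=-\lambda\,[g-r(\gamma+s^2)].$$
The last iteration has label $l$, so it stores the slope (4.2). Select this hyperplane and all $H_j(0)$ with $j\ne c$. Their intersection is $\mathbb Rf_c$, and $\langle z,f_c\rangle=\|f_c\|^2(z^c-\omega z^l)\ne0$.

The first cost is at most $s^{-2}$. For the second, $\|z\|\ge|\lambda|s^2$ and $d(z,\mathbb Rf_c)\le|\lambda|(s+g\|f_l\|)$. ∎

We record at most one slope per round. A journey through $n$ directions costs about $1/n$, which is not summable. We overcome this by recording slopes whose *ratios* supply about $n^2$ well-spread directions.

**Theorem 4.4.** (Divergence for every order that is not quasi-cyclic) *Let $k\ge3$, and let $M_1,\dots,M_k\subset\mathbb R^{k+1}$ be given by (4.1). For every order that is not quasi-cyclic, Algorithm 2.1 has a run with $|J_i|\le k+1$ for all $i$ that does not converge.*

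*Proof.* We construct a run with nonzero iterates and finite total cost, in which every late round ends on $\mathbb Rf_{c_m}$. This suffices, since
$$\|x_i\|^2=\|x_0\|^2\prod_{j<i}\bigl(1-\delta_j^2/\|x_j\|^2\bigr)$$
is then bounded away from zero, while $c_m\ne c_{m+1}$.

Let $L$ be the set of labels that occur infinitely often in $\{c_m\}$. By Lemma 4.2, we may begin at a round so late that from then on $T_m\ge8$ and $c_{m-1}\in L$.

**Step 1: Large slopes.** In the first few rounds, turn directly from $\mathbb Rf_l$ to $\mathbb Rf_c$. Then record with $r=0$ and the largest slope $s$ stored for $c$. This stores $s/g\ge4s$ for $l$. Once every label of $L$ has been the old label, the minimum over $L$ of the largest stored slope has at least quadrupled. So in finitely many rounds we can obtain, successively:

- stored slopes $\alpha_l\ge1$ for $l\in L$;
- stored slopes $\beta_l\ge\max_j\alpha_j$ for $l\in L$;
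- an integer $n_0\ge4$ with $gn_0^2/2\ge\max_j\beta_j$;
- stored slopes $\zeta_l\ge n_0^2$ for $l\in L$.

From now on, constants may depend on $k$ and these numbers, but not on the round.

For $n\ge n_0$, an *$n$th mark* is a slope in $[n^2-1,n^2]$. The $0$th mark is the slope $0$. For each $l\in L$ we record marks $n_0,n_0+1,\dots$ in turn. Let $\nu_l$ be the number of the last one recorded, with $\nu_l=n_0-1$ initially. In Steps 2 and 3 we fix a round, and put $T=T_m$ and $\nu=\min(\nu_l,\nu_c)$, evaluated at its start.

**Step 2: We can travel from $\mathbb Rf_l$ to $\mathbb Rf_c$ in at most $T/4$ iterations, at cost $O(T^{-1}+\nu^{-3/2})$.**

Put $N=\lfloor\nu/n_0\rfloor$ and $K=\min(\lfloor T/8\rfloor,N^2)$. If $K$ is below a suitable constant, then $T$ or $\nu$ is bounded, and a direct turn suffices.

Otherwise, consider the Farey fractions of order $N$ in $[0,1]$. Neighbours with denominators $q,q'$ differ by $1/(qq')$ and satisfy $q+q'>N$, and each ordered pair $(q,q')$ occurs at most once. If the smaller denominator is $q$, the larger exceeds $N/2$ and has at most $q$ possible values. So the squared gaps sum to at most
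$$2\sum_{q=1}^Nq\cdot\frac4{q^2N^2}\le\frac{8(1+\log N)}{N^2}.$$
For $0\le j\le K$, let $\varphi_j$ be the least of these fractions with $\varphi_j\ge j/K$. A nonzero difference $\varphi_j-\varphi_{j-1}$ is at most $1/K$ plus the gap ending at $\varphi_j$. Hence
$$\sum_{j=1}^K(\varphi_j-\varphi_{j-1})^2\le\frac2K+\frac{16(1+\log N)}{N^2}.\tag{4.3}$$

For $j=1,\dots,K$, write $\varphi_j=b/q$ with $N/2<q\le N$, not necessarily in lowest terms. Turn using mark $n_0(q-b)$ of $l$ and mark $n_0b$ of $c$. Both are stored, and the target is
$$v_j=n_0^2q^2\left[(1-\varphi_j)^2f_l+\varphi_j^2f_c\right]+O(1).$$
Thus $\|v_j\|^{-1}=O(\nu^{-2})$. The direction of the bracket is a Lipschitz function of $\varphi_j\in[0,1]$, so consecutive lines make an angle $O(\varphi_j-\varphi_{j-1}+\nu^{-2})$. This is less than $\pi/2$ because $K$, and hence $N$, is large. The last target is a multiple of $f_c$.

By Lemma 4.3(1) and (4.3), the cost is $O(K^{-1}+\nu^{-3/2}+K\nu^{-4})=O(T^{-1}+\nu^{-3/2})$.

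**Step 3: From $\mathbb Rf_c$, we can record mark $n=\nu_l+1$ of $l$ in $O(n)$ iterations, at cost $O(\nu^{-4})$.**

Let $s$ be the largest slope stored for $c$ with $s\le gn^2/2$. Then $s\ge\beta_c\ge\alpha_l\ge1$. Also $s^{-1}=O(\nu^{-2})$, since for large $\nu$ the mark numbered $\min(\nu_c,\lfloor n\sqrt{g/2}\rfloor)$ is a candidate. By (4.2), the ratio that would record exactly $n^2$ is
$$r^*=\frac{g-s/n^2}{\gamma+s^2},\qquad\text{and}\qquad\frac g{2(\gamma+s^2)}\le r^*<\frac1s.$$

Turn to $\alpha_lf_l+sf_c$, which is not orthogonal to $f_c$. This costs $O(s^{-2})$ and gives the ratio $r=\alpha_l/s\in(r^*,1]$.

Next, list the slope $\alpha_l$, followed by marks $n_0,\dots,n-1$ of $l$. If $n=n_0$, use the list $\alpha_l,\zeta_l$ instead. With each slope $d$ on the list in turn, damp for as long as the resulting ratio stays above $r^*$. When we finish with $d$, we have $r\le r^*(1+d^{-2})$.

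The first slope is used $O(\log(1/r^*))=O(\log n)$ times. A slope $d'$ following $d$ is used at most $\log(1+d^{-2})/\log(1+\frac12d'^{-2})$ times. This is $O(1)$, because $d,d'\ge1$ and $d'/d$ is bounded.

Finally, damp once more with the last slope $d$, which satisfies $d\ge n^2/2$. Now $r^*/(1+d^{-2})\le r\le r^*$. The damping costs telescope to $O(s^{-2})$. Wait until the last two iterations of the round, and record with $s$. By (4.2), $0\le1/\sigma-1/n^2\le g/(sd^2)$. Therefore
$$0\le n^2-\sigma\le\frac{gn^4}{sd^2}\le4g\le1,$$
so $\sigma$ is an $n$th mark. The total cost is $O(s^{-2})=O(\nu^{-4})$.

**Step 4: The total cost is finite.** Let $h_m$ be the value of $\nu_{c_{m-1}}$ at the start of round $m$. For a suitable constant $C_1$, Steps 2 and 3 both fit into the round if $T_m\ge C_1h_m$. Call such a round *long*, and perform both steps. In every other round, perform Step 2 and then use plain iterations.

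The new label gains no mark during the round, so $\nu=\min(h_m,h_{m+1})$. Thus round $m$ costs
$$O\bigl(T_m^{-1}+h_m^{-3/2}+h_{m+1}^{-3/2}\bigr).$$
Each value of $h_m$ occurs in at most $k$ long rounds. In the other rounds, $h_m^{-3/2}\le C_1/T_m$. Since $\sum1/T_m<\infty$, the costs are summable. ∎

Combining Theorems 3.1 and 4.4 with Remark 2.3 gives the characterization.

**Corollary 4.5.** (Characterization of orders) *For an order on $k\ge2$ labels, the following are equivalent.*

1. *Every run of Algorithm 2.1, for every choice of $k$ subspaces of a finite-dimensional space, converges to $P_Mx_0$.*
2. *The order is quasi-cyclic.*

The runs of Theorem 4.4 satisfy (B′). Hence [Pan15, Theorem 3.12] cannot be extended to any order that is not quasi-cyclic.

**Remark 4.6.** (The dimension $k+1$) For $k\ge3$, there is an order that is not quasi-cyclic, but for which all runs converge when $\dim X\le k$.

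Let its $m$th segment consist of $2^m$ copies of a label $j$, then every label except $l$ once, then $2^m$ more copies of $j$. Here $l\equiv m\pmod k$ and $j\ne l$. A complete interval must cross the junction of some segments $m$ and $m+1$, and then has length greater than $2^m$. So the order is not quasi-cyclic.

Suppose a run with $x_0\in M^\perp$ does not tend to $0$. By (2.1), the middles of the segments give, for each $l$, a nonzero cluster point $z_l\in M^\perp\cap\bigcap_{j\ne l}M_j$. As $z_l\notin M_l$, these points are linearly independent. If $\dim X\le k$, it follows that each $M_l$ is a hyperplane. Then $\tilde H_i$ takes only finitely many values, and the run converges by Theorem 1.1. This contradicts the existence of distinct cluster points.

## 5. Divergence under condition (B)

Under (B), every iterate is a projection of $x_0$, so hyperplanes cannot be discarded at will. We combine a divergent walk in $\mathbb R^4$ with a clock in $\ell^2$. The clock releases the required hyperplanes one at a time and lets us set them aside until they are needed.

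In $Y=\mathbb R^4$, consider the complementary orthogonal planes
$$Y_3=\operatorname{span}\{(1,1,0,0),(0,0,1,0)\},\qquad Y_4=\operatorname{span}\{(1,-1,0,0),(0,0,0,1)\}.$$

**Lemma 5.1.** (Walk) *Let $N_m\ge3$ be integers with $\sum1/N_m<\infty$. Put $n_1=1$ and $n_{m+1}=n_m+2N_m$. There is a nonconvergent sequence $\{\eta_n\}_{n\ge0}$ in $Y$ such that, with $y_n=\eta_0-\eta_n$:*

1. *$\|y_n\|\le1$, and $y_n$ is orthogonal to $\eta_n$ and $\eta_{n+1}$;*
2. *$\eta_{n_m}\in Y_3$ for odd $m$, and $\eta_{n_m}\in Y_4$ for even $m$.*

*Proof.* We take $\eta_n=(1,w_n)/(1+\|w_n\|^2)$, with $w_n\in\mathbb R^3$, $w_0=0$ and $w_1=(1,0,0)$. Then $\eta_n$ is the projection of $\eta_0$ onto a line, and (1) holds if $w_{n+1}-w_n\perp w_n$. Property (2) asks that the $w_{n_m}$ lie alternately on the lines $\{(1,t,0)\}$ and $\{(-1,0,t)\}$.

Given $w=w_{n_m}$ and $N=N_m$, choose $w'$ on the other line with $\|w'\|=\|w\|/\cos^N(\pi/N)$. Join $w$ to $w'$ in $N$ steps, each turning by at most $\pi/N$ and multiplying the norm by $1/\cos(\pi/N)$. Consecutive points $v,v'$ satisfy $\langle v'-v,v\rangle\ge0$. Insert between them the point $v+u$, where $u\perp v,v'$ and $\|u\|^2=\langle v'-v,v\rangle$. Then $u\perp v$ and $v'-(v+u)\perp v+u$, as required.

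Since $\cos^{-N}(\pi/N)=e^{O(1/N)}$, the $w_n$ are bounded. So $\|\eta_n\|$ is bounded away from zero, and (2) rules out convergence. ∎

Let $\{b_q\}_{q\ge0}$ be the standard basis of $\ell^2$, and put
$$c_q=b_{q-1}-b_q\quad(q\ge1),\qquad\theta_q=\frac{b_0+\dots+b_q}{q+1}\quad(q\ge0).$$
Vectors $c_q$ with distinct indices of equal parity are orthogonal. Moreover,
$$\theta_0-\theta_q\in\operatorname{span}\{c_1,\dots,c_q\},\qquad\langle\theta_q,c_{q'}\rangle\ne0\iff q'=q+1.\tag{5.1}$$
Let $D=\{c_1,c_3,\dots\}^\perp$, and let $F_t=\{4t+1,4t+2,4t+3\}$ for $t\ge0$.

**Lemma 5.2.** (Clock) *For $d\in D$ and even $q\ge2$,*
$$\langle\theta_q,d\rangle=\frac{q}{2q+2}\langle\theta_{q-1},d\rangle+\frac{q+2}{2q+2}\langle\theta_{q+1},d\rangle.\tag{5.2}$$
*Any two of the three numbers $\langle\theta_q,d\rangle$, $q\in F_t$, can be prescribed by a vector $d\in D$ that depends linearly on them and has $\langle\theta_q,d\rangle=0$ for $q$ in every other $F_{t'}$.*

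*Proof.* For even $q$, coordinates $q$ and $q+1$ of $d$ agree, which gives (5.2). For odd $q$, the vector $b_{q-1}+b_q-b_{q+1}-b_{q+2}$ lies in $D$. Among the $\theta_{q'}$ with $q'$ odd, it is orthogonal to all but $\theta_q$. Take linear combinations of these vectors for $q=4t+1$ and $q=4t+3$, and use (5.2). ∎

**Theorem 5.3.** (Sharp waiting times under (B)) *Let $k\ge4$, and let $p$ be a nondecreasing sequence of positive integers. Consider the orders for which $[i,i+p(i))$ is complete for all large $i$.*

1. *If $\sum p(i)^{-2}=\infty$, then every run with such an order that satisfies (B) converges strongly to $P_Mx_0$.*
2. *If $\sum p(i)^{-2}<\infty$, then there are $k$ closed subspaces of a separable Hilbert space, such an order, and a run satisfying (B) that does not converge weakly.*

*Proof.* Part (1) follows from Remark 2.3 and Theorem 3.1. We prove (2).

**Step 1: The schedule.** Put $C=3(28+k)$ and $s_m=N_1+\dots+N_{m-1}$, where
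$$N_1=N_2=N_3=3,\qquad N_{m+3}=\max(3,\lfloor p(s_m)/C\rfloor).$$
The $N_m$ are nondecreasing, and $p(i)\le2CN_{m+4}$ for $s_m<i\le s_{m+1}$. Hence $\sum N_m/N_{m+4}^2<\infty$. Taking partial sums in
$$\frac1{N_{m+4}}\le\frac1{2N_m}+\frac{N_m}{2N_{m+4}^2}$$
shows that $\sum1/N_m<\infty$. Take the walk of Lemma 5.1.

We make a list of tasks, called *read $(l,j)$* for $l\in\{3,4\}$, and *move to $n$*. It begins with read $(3,j)$ and read $(4,j)$ for $1\le j\le n_2$, followed by move to $1$. Then come stages $m=1,2,\dots$. Stage $m$ consists of:

- read $(l,j)$ for $n_m<j\le n_{m+2}$, where $l=3$ for odd $m$ and $l=4$ for even $m$;
- move to $n$, for $n=n_m+1,\dots,n_{m+1}$.

Both reads $(3,n)$ and $(4,n)$ precede the move to $n$.

Number the tasks $t=0,1,\dots$. Define $n(q)$ to start at $n(0)=0$ and to increase by one at $q=4t+2$ whenever task $t$ is a move. If task $t$ is read $(l,j)$ and $n=n(4t+2)$, then $j>n$, and $\eta_n\in Y_l$ unless $n=0$.

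Let $X=Y\oplus\ell^2\oplus Z$, where $Z$ is another copy of $\ell^2$. Put $\xi_q=\eta_{n(q)}+\theta_q$. This sequence does not converge weakly, because its $Y$-component does not converge. We construct a run that passes through every $\xi_q$.

**Step 2: The normals.** Put $y_n^3=P_{Y_4}y_n$ and $y_n^4=-P_{Y_3}y_n$, so that $y_n^l\perp Y_l$. For $n\ge1$ and $l\in\{3,4\}$, we construct vectors
$$u_n^l=\varepsilon_ny_n^l+d_n+z_n,\qquad\varepsilon_n>0,\quad d_n\in D,\quad z_n\in Z.$$
Note that $u_n^3-u_n^4=\varepsilon_ny_n$.

We require $\sum\varepsilon_n^2\le1/4$. Define a symmetric matrix $\Gamma$ by $\Gamma_{nn}=1$ and, for $j>n$,
$$\Gamma_{jn}=\begin{cases}-\varepsilon_j\varepsilon_n\langle y_j^3,y_n^3\rangle&\text{if }\eta_n\in Y_3,\\-\varepsilon_j\varepsilon_n\langle y_j^4,y_n^4\rangle&\text{otherwise.}\end{cases}$$
Put $G^l_{jn}=\Gamma_{jn}+\varepsilon_j\varepsilon_n\langle y_j^l,y_n^l\rangle$. The Hilbert–Schmidt norm of $\Gamma-I$ is at most $1/4$, and each row of $G^l$ has $\ell^2$ norm at most $2$.

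With numbers $\mu_t>0$ still to be chosen, we impose the following conditions.

- If task $t$ is read $(l,j)$, then for all $n\ge1$,
$$\langle\xi_{4t+2},u_n^l\rangle=\mu_tG^l_{jn},\qquad\langle\xi_{4t+3},u_n^l\rangle=0.\tag{5.3}$$
- If task $t$ is move to $n$, then $u_n^3\perp\xi_{4t+2},\xi_{4t+3}$. If $n\ge2$, also $u_{n-1}^3\perp\xi_{4t+1},\xi_{4t+2}$.

Since
$$\langle\xi_q,u_n^l\rangle=\langle\theta_q,d_n\rangle+\varepsilon_n\langle\eta_{n(q)},y_n^l\rangle,$$
these conditions prescribe at most two values $\langle\theta_q,d_n\rangle$ in each $F_t$. For fixed $n$, the last term vanishes in all the conditions except those of the initial reads and two moves. By Lemma 5.2, the conditions are therefore met by
$$d_n=\varepsilon_nd_n'+\sum_{t:\ \text{read }(l,j)}\mu_tG^l_{jn}\,d_t'',$$
where $d_n',d_t''\in D$ do not depend on $\varepsilon$ or $\mu$. Choose these parameters so that also $\sum\varepsilon_n^2\|d_n'\|^2\le1/16$ and $\sum\mu_t\|d_t''\|\le1/8$. Then the series converges absolutely, and Minkowski's inequality gives $\sum\|d_n\|^2\le1/4$.

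It follows that $\Gamma-(\langle d_j,d_n\rangle)_{j,n}$ is a bounded operator that is at least $I/2$. Let $z_n$ be the columns of its square root. The $z_n$ are linearly independent, and $\langle u_j^l,u_n^l\rangle=G^l_{jn}$.

We claim that
$$u_n^3,u_n^4\perp\xi_q\quad\text{whenever }n\in\{n(q-1),n(q)\}\text{ and }n\ge1.\tag{5.4}$$
For such $n$ and $q$, Lemma 5.1(1) gives $y_n\perp\xi_q$. So it suffices to check one of the two vectors.

If $q\in F_t$ and task $t$ is a move, the claim was imposed. If task $t$ is read $(l,j)$, then $j>n$ and $0\ne\eta_n\in Y_l$, so $G^l_{jn}=0$. Now (5.3) gives the claim at $4t+2$ and $4t+3$, and (5.2) gives it at $4t+1$. Finally, if $4$ divides $q$, then $n(q-1)=n(q)=n(q+1)$, and the claim follows from (5.2) and the cases $q\pm1$.

**Step 3: The run.** Define
$$M_1=\{c_q:q\text{ odd}\}^\perp,\qquad M_2=\{c_q:q\text{ even}\}^\perp,\qquad M_l=\{u_n^l:n\ge1\}^\perp\quad(l=3,4),$$
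with complements taken in $X$, and $M_l=X$ for $l>4$. Let $x_0=\xi_0$. We describe a selection $J_i$ by the span of its normals. Let $V_q$ be spanned by $c_1,\dots,c_q$ and the vectors $u_n^3,u_n^4$ in (5.4). By (5.1) and (5.4),
$$\xi_q\perp V_q,\qquad x_0-\xi_{q-1}\in V_q,\qquad x_0-\xi_q\in V_q.\tag{5.5}$$

Ordinarily we pass from $\xi_{q-1}$ to $\xi_q$ in one iteration, with label $1$ for odd $q$ and label $2$ for even $q$. By (5.1), the new normal is a nonzero multiple of $c_q$. The other generators of $V_q$ are already stored, the $u_n^l$ by the reads described next. Select $V_q$. By (5.5), condition (B) holds and the next iterate is $\xi_q$.

If task $t$ is read $(l,j)$ and $q=4t+2$, we instead pass from $\xi_q$ to $\xi_{q+1}$ in two iterations. The first has label $l$. By (5.3), $\xi_q-\mu_tu_j^l\in M_l$, so the normal stored is $\mu_tu_j^l$. Select $V'=V_q+\mathbb Ru_j^l$. Then (B) holds, and the next iterate is $x'=\xi_q-P_{V'}\xi_q$.

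Put $V''=V'+\mathbb Rc_{q+1}=V_{q+1}+\mathbb Ru_j^l$. By (5.3) and (5.5),
$$\xi_{q+1}=x_0-P_{V''}x_0,\qquad x_0-x'\in V'\subset V''.\tag{5.6}$$
The second iteration has label $1$. All $u_n^3,u_n^4$ lie in $M_1$, so $x'$ is orthogonal to every $c_{q'}$ with odd $q'>q+1$. It is also orthogonal to $c_1,\dots,c_q$. Hence the new normal is a multiple of $c_{q+1}$.

This multiple is nonzero. Otherwise $x'\perp V''$, so (5.6) gives $x'=\xi_{q+1}$, and then $\theta_q-\theta_{q+1}\in V'$. But the $z_n$ are independent and $j>n(q)$, so the vectors of $V'$ with zero $Y$- and $Z$-components lie in $\operatorname{span}\{c_1,\dots,c_q\}$. This span does not contain $\theta_q-\theta_{q+1}$.

We may therefore select $V''$. By (5.6), condition (B) holds and the next iterate is $\xi_{q+1}$.

At the end of each stage, insert one iteration for each label $l>4$, keeping the previous span. These iterations do not move the iterate, and they satisfy (B).

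**Step 4: Waiting times.** Task $t$ takes the run from $\xi_{4t}$ to $\xi_{4t+4}$, in five iterations for a read and four for a move. So stage $m$ has between $N_m$ and $(28+k)N_{m+1}$ iterations. Any two consecutive stages contain all labels. If iteration $i$ lies in stage $m$, then $i\ge s_m$, and $[i,i+CN_{m+3})$ contains stages $m+1$ and $m+2$. For large $m$ we have $CN_{m+3}\le p(s_m)\le p(i)$, as required. ∎

**Remark 5.4.** (Pang's second algorithm) Algorithm 2.5 of [Pan15] keeps its iterates in $M_1$, takes an order on the remaining labels, and uses the normals $a_i=P_{M_1}(x_i-P_{M_{l_i}}x_i)$. Here $\langle x_i,a_i\rangle=d(x_i,M_{l_i})^2$ and $\|a_i\|\le d(x_i,M_{l_i})$. So $d(x_i,M_{l_i})\le\delta_i$ still holds, and the proof of Theorem 3.1 applies.

When $M_1=X$, that algorithm is Algorithm 2.1 for the remaining subspaces. Thus both counterexamples carry over after adjoining $X$ as an extra subspace.

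## 6. Conclusion

When stored hyperplanes may be selected freely, the quasi-cyclic orders are exactly those that guarantee convergence in finite dimensions. Under (B), and for at least four subspaces, the exact condition on a nondecreasing bound for the waiting times is $\sum p(i)^{-2}=\infty$.

We have not settled necessity under (B) for three subspaces, or for each individual order. Both of our constructions also reuse hyperplanes after setting them aside. We do not know whether divergence is possible when a discarded hyperplane is never used again.
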